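# The Exact Query Exponent of Sampling with Lipschitz Diffusion Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang et al. (2024) showed that a density $p_*\propto e^{-f_*}$ on $\mathbb R^d$ can be sampled with quasi-polynomially many gradient queries if its second moment is at most $M$ and all its Ornstein–Uhlenbeck scores are $L$-Lipschitz. He et al. (2025) reduced the cost to a polynomial of degree $O(L)$. In this paper, we determine the degree. For every fixed integer $L\ge1$ and fixed accuracy, the query complexity is $M^{L+1+o(1)}$. In particular, it is $d^{L+1+o(1)}$ when $M=2d$.

Our main result is the lower bound, which holds for all randomized adaptive algorithms with exact values and gradients. We first build a recursive latent distribution in which every level multiplies the sampling cost by $n$. We then embed it so that each level multiplies the second moment by only about $n^{1/(L+1)}$, while all scores remain $L$-Lipschitz with no loss in the constant.

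## 1 Introduction

Sampling from $p_*\propto e^{-f_*}$ is well understood when $p_*$ is log-concave or satisfies an isoperimetric inequality. Smoothness and a bounded second moment alone are not enough, since exponentially many queries may then be required (He and Zhang, 2025).

Diffusion-based Monte Carlo suggests an intermediate condition: every marginal of the Ornstein–Uhlenbeck (OU) process started at $p_*$ has an $L$-Lipschitz score. Under this condition, the recursive algorithm RS-DMC of Huang et al. (2024) reaches KL error $\tilde O(\epsilon)$ with roughly $\exp(O(L^3\log^3((Ld+M)/\epsilon)))$ queries. He et al. (2025) replaced the recursion by a proximal sampler and obtained a polynomial bound of degree $O(L+1)$.

That degree comes from the mixing time of a reversible Markov chain, and a general algorithm has many other options. It can use momentum, estimate normalizing constants, or share variance reduction between noise levels. A square-root speedup would already halve the degree. This leads to the following question:

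> *What is the smallest exponent that any sampler can achieve under the assumptions of RS-DMC?*

We show that the answer is $L+1$ for every integer $L\ge1$. Our contributions are as follows.

- We prove that $M^{L+1-\delta}$ queries do not suffice, for any $\delta>0$. This holds already in dimension $M^\delta$, and even for total variation (TV) error close to one.
- We give a composition argument under which the costs of nested normalizing-constant problems multiply. We also give an embedding that controls the Hessian of every OU marginal, at every point, with the sharp constant.
- We record a matching upper bound $M^{L+1+\delta}$. This part combines known tools: it tracks the exponent in the argument of He et al. (2025) and uses the sampler of Guo et al. (2026).

## 2 Preliminaries

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\mathbf I$ for the identity, and $Z$ for a standard Gaussian vector of the appropriate dimension.

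**The OU process and the heat flow.** Let $p^s=p_**\mathcal N(0,s\mathbf I)$, and let $q_s(x|y)\propto p_*(x)e^{-|x-y|^2/(2s)}$ be the posterior. Differentiation gives
$$\nabla^2\log p^s(y)=s^{-2}\,\mathrm{Cov}(q_s(\cdot|y))-s^{-1}\mathbf I.\tag{1}$$
The OU marginal at time $t$ is $p^s$ rescaled by $(1+s)^{-1/2}$, where $s=e^{2t}-1$.

**Assumptions.** We take $f_*\in C^2(\mathbb R^d)$ with $d\ge2$, and use the two assumptions of Huang et al. (2024).

- **[A1]** Every OU marginal has an $L$-Lipschitz score. Equivalently, $\|\nabla^2\log p^s(y)\|\le L/(1+s)$ for all $s\ge0$ and all $y$.
- **[A2]** $\mathbb E_{p_*}|x|^2\le M$.

**Query model.** A query at $x$ returns $f_*(x)$ and $\nabla f_*(x)$. The normalizing constant is not supplied. Algorithms may be randomized and adaptive, and computation between queries is free.

## 3 Proposed Construction

### 3.1 Difficulties of the vanilla construction

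The usual non-log-concave lower bound hides mass in a small bump. Gaussian smoothing spreads the bump until it competes with the background. The posterior is then bimodal, and (1) produces a large Hessian.

An exact exponent adds a second difficulty. Losing a constant factor in the Hessian loses the same factor in the exponent. Moreover, [A1] must hold at all points $y$, including very atypical ones.

### 3.2 Intuition of the recursion

Our latent distribution has $h$ levels, each with about $n$ blocks. A block contains many *cells*. Each cell holds a random sign, its *coin*, which affects the oracle only when the query contains the cell's *key*.

The marginal law of the first $j$ levels has a potential that points to the level-$j$ keys. For $j<h$, this potential is absent from the oracle. It appears only after level $j+1$ is integrated out, through a bias of about $1/n$ in the coins of that level. Finding one key therefore requires about $n$ coins from the next level, and each of those requires its own key.

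Adjacent levels interact with curvature about $n$. To satisfy [A1], one level must be observed with precision about $n$ before the next emerges from the noise. We encode each latent coordinate in a statistic that behaves like a Hermite polynomial of degree $\ell$. Its precision grows as $s^{-\ell}$ when the noise $s$ decreases, so a level occupies a factor $n^{1/\ell}$ of noise variances. The statistic adds $\ell/s$ to the Hessian, and the Gaussian background subtracts $1/s$. Thus we can take $\ell=L+1$, which gives cost about $n^h$ with $M\approx n^{h/(L+1)}$.

Several ingredients have precedents. Hiding a normalizing constant in biased cells is due to Ge et al. (2020). Zhou and Suzuki (2026) use gated layers to double a sampling cost repeatedly. Our cells are a smooth form of Poisson correlated sampling (see Li and El Gamal, 2018), and their square-root sensitivity is the phenomenon behind Raz (2008) and Kindler et al. (2008).

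### 3.3 The recursive latent model

**Parameters.** Put $\ell=L+1$ and fix an integer $h\ge\max(\ell,5)$. Let the integer $m$ tend to infinity, and set
$$K=m^{8h+C_1},\qquad n=K^{9h}=m^q,\qquad n_j=nm^{8j}.$$
The absolute integer constant $C_1$ is chosen in Lemma C.3. Note that $\sum_{j\le h}n_j\le n^2$.

Level $j\le h$ has blocks $(j,l)$, $l\le n_j$, each with variables $u,v,w\in\mathbb R^m$. All the $u$, $v$ and $w$ variables of level $j$ form the *stages* $3j-2$, $3j-1$ and $3j$, respectively. We write $z=(z_1,\dots,z_{3h})$ for the list of stages. There is also a parameter $\theta\in[0,h+2]$, which switches the levels off one at a time.

**Smooth indicators and tilts.** Fix a smooth nondecreasing function $\chi$ that is zero exactly on $(-\infty,0]$ and equals one on $[1,\infty)$. Define
$$\chi^*(t)=\chi(2t-1),\qquad b_j(\theta)=\chi(j+1-|\theta|),\qquad \kappa(t)=10m\sin\frac t{10m}.$$
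For $\mathbf e\in\{\pm1\}^m$, $\alpha\in[-m,m]^m$ and $x\in\mathbb R^m$, let
$$\chi_{\mathbf e}(x)=\prod_k\chi(m\mathbf e_k\kappa(x_k)),\qquad E(\alpha,x)=\sum_k\big[\alpha_k\kappa(x_k)-\log\mathbb E e^{\alpha_k\kappa(Z)}\big].$$
These functions are periodic. We also view them, and $b_j$, as functions on powers of the circle $\mathbb T=\mathbb R/(20\pi m\mathbb Z)$.

**Cells.** Let $\omega_j=(\theta,v_{j,l},w_{j,l})_{l\le n_j}\in\mathbb T^{(2m+1)n_j}$. On any power of $\mathbb T$, let $\varphi$ be the periodized Gaussian density with variance $\sigma^2=m^{-8}$ per coordinate.

For $j\ge2$ and each $l,\mathbf e$, take an independent Poisson process $\Pi_{j,l,\mathbf e}$ with Lebesgue intensity on $\mathbb T^{(2m+1)n_{j-1}}\times(0,\infty)$. Its points $a=(c_a,t_a)$ are the cells of block $(j,l)$. Set
$$\rho_a(\omega)=\log\frac{\varphi(\omega-c_a)}{t_a},\qquad \phi_a=\chi(\rho_a)\,\chi\Big(2-\sum_{a'\in\Pi_{j,l,\mathbf e}}\chi(\rho_{a'}+1)\Big).$$
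For $j=1$, each $\Pi_{1,l,\mathbf e}$ is a single cell with $\phi_a\equiv1$. For $a\in\Pi_{j,l,\mathbf e}$, put
$$\Phi_a=b_j(\theta)\,\chi_{\mathbf e}(u_{j,l})\,\phi_a(\omega_{j-1}).$$
The cell is *active* if $\Phi_a>0$.

Give each cell an independent uniform *name* $\nu_a\in\{\pm1\}^m$. Give each block an independent uniformly random function $\mathrm{key}_{j,l}:\{\pm1\}^m\to\{\pm1\}^m$.

**Potentials.** Suppressing block indices on the right, define
$$A_{j,l}=E\Big(m\sum_a\Phi_a\nu_a,\ v\Big),\qquad H_{j,l}=E\Big(mb_j(\theta)\sum_\nu\chi_\nu(v)\,\mathrm{key}(\nu),\ w\Big),$$
$$B^{(3)}_{j,l}=\log\Big(1+m^{-4}\sum_a\xi_a\,\chi^*(\Phi_a)\,\chi^*(\chi_{\nu_a}(v))\,\chi_{\mathrm{key}(\nu_a)}(w)\Big).$$
Define $B^{(2)}_{j,l}$ by deleting the last factor in the sum, and $B^{(1)}_{j,l}$ by deleting the last two.

**Coins.** At level one, $\xi_a=0$. For the other levels, let $p=5q+3$ and define, on $\mathbb T^{2m+1}$,
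$$G_{j,l}=\sum_{k<p}\frac{(-\sigma^2\Delta/2)^k}{k!}\,e^{H_{j,l}/n_{j+1}}.$$
For a block of level $j\geq 2$, let
$$\pi(b)=\mathbb E\sum_{\mathbf e}\sum_{a\in\Pi_{j,l,\mathbf e}}\chi^*\big(b\,\chi_{\mathbf e}(Z)\phi_a(\omega)\big),\qquad 0\le b\le1.$$
Given all cells, names and keys, the coins $\xi_a\in\{\pm1\}$ are independent. A coin of level $j+1$ has mean $\mu_{j+1}(c_a)$, where
$$\mu_{j+1}(c)=\frac{m^4}{\pi(1)}\Big(\prod_{l\le n_j}G_{j,l}(c_l)-1\Big).\tag{2}$$
Lemma C.2 shows that this is well defined.

**The model.** With $\mathcal W_j=\sum_{j'\le j}\sum_l(A_{j',l}+B^{(3)}_{j',l})$, set $W_0=0$ and
$$W_{3j-2}=\mathcal W_{j-1}+\sum_lB^{(1)}_{j,l},\quad W_{3j-1}=\mathcal W_{j-1}+\sum_l(A_{j,l}+B^{(2)}_{j,l}),\quad W_{3j}=\mathcal W_j+\sum_lH_{j,l}.$$
The latent potential is $W=W_{3h}$. It contains $H_{j,l}$ only for $j=h$. All the $W_i$ vanish when $\theta\ge h+1$.

### 3.4 Embedding the latent model

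Let $r_0=(nK^2)^{-1/\ell}$ and $c_0=3^{-\ell}/4$. Define
$$g(x_0,\dots,x_\ell)=\sqrt{2c_0}\,\cos x_0\prod_{k=1}^{\ell}\Big(1+\sqrt{e/r_0}\,\sin x_k\Big),$$
$$J(r,t)=c_0e^{-t}\Big(1+\frac{\sinh r}{r_0}\Big)^{\ell},\qquad V=J(1,0)\asymp nK^2.$$

**Scales.** The numbers $N$ and $\tau_{3h}$ are powers of $n$, chosen in Appendix E. The remaining scales are
$$s_i=\frac{K\tau_i}{r_0},\qquad \lambda_i=\frac{r_0}{10\tau_i},\qquad \tau_i=\begin{cases}2K^3\tau_{i+1},&3\nmid i,\\ s_{i+1},&3\mid i,\ i<3h.\end{cases}$$
Since $1/r_0\le n^{1/\ell}K$, we have
$$s_1=(4K^7/r_0)^h\,\tau_{3h}\le n^{h/\ell+1}\tau_{3h}.\tag{3}$$

**Coordinates.** To each scalar latent coordinate $\iota$ of stage $i$, assign $N$ copies of $\mathbb R^{\ell+1}$. A copy has one *wide* coordinate $x_0$ and $\ell$ *narrow* coordinates. Under the centered product Gaussian $\gamma$, these have variances $s_1$ and $\tau_i$, respectively. The normalized copy is
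$$\hat x=(\sqrt{\lambda_i}\,x_0,\ x_1/\sqrt{\tau_i},\dots,x_\ell/\sqrt{\tau_i}).$$
Write $\mathrm{avg}_\iota$ for the average over the $N$ copies. For $k\in\mathcal K=\{0,\pm2\}\times\{-2,\dots,2\}^\ell$, let
$$S_\iota=\sqrt N\,\mathrm{avg}_\iota\,g(\hat x),\qquad T_{\iota,k}=N^{1/4}\Big(\mathrm{avg}_\iota\,e^{\mathrm ik\cdot\hat x}-1_{\{k_0=0\}}e^{-|k|^2/2}\Big).$$
The vector $S/V$ represents $z$, and $T$ detects atypical points. We regard $T$ as a real vector.

**The target.** Let $\Lambda\ge n^2$ be the power of $n$ that bounds all $|W_i|$ in Lemma C.3. Put
$$\Gamma(\psi)=(V-1)\Lambda^2\int_0^{\psi/(V\Lambda)}t\,\chi(2-|t|)\,dt.$$
This function is bounded and satisfies $\Gamma''\le(V-1)/V^2$. It is at most $(V-1)\psi^2/(2V^2)$, with equality for $|\psi|\le V\Lambda$. Define
$$F_i(\theta,\psi)=b_{h+1}(\theta)\sum_{\iota\text{ in stages }\le i}\Gamma(\psi_\iota)+W_i(\theta,\psi/V),$$
extended by zero to $\theta>h+2$. With $F=F_{3h}$, the hard potential is
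$$f_*(x)=-\log\gamma(x)-F\big(|T(x)|^2,S(x)\big).\tag{4}$$

## 4 Analysis of the Query Complexity

### 4.1 Theoretical Results

**Theorem 4.1 (Lower bound).** *Fix an integer $L\ge1$ and $\delta\in(0,1)$. Let $M$ be sufficiently large and $M^\delta\le d\le M/2$. For every algorithm making at most $M^{L+1-\delta}$ queries, there is a target on $\mathbb R^d$ satisfying [A1] and [A2] on which its TV error is at least $1-\delta$.*

**Theorem 4.2 (Upper bound).** *Fix a real $L\ge1$ and $\delta>0$. For $M\ge1$ and $\epsilon\in(0,1)$, every target satisfying [A1] and [A2] can be sampled to TV error $\epsilon$ with $O_{L,\delta}((M/\epsilon^2)^{L+1+\delta})$ gradient queries.*

The optimal exponent of $M$ is therefore $L+1$ for integer $L$. For other $L\ge1$, it lies between $\lfloor L\rfloor+1$ and $L+1$. By Pinsker's inequality, the lower bound also applies to KL error at most one.

**Comparison with RS-DMC and the proximal sampler.** Theorem 4.1 uses exactly the assumptions of Huang et al. (2024). It shows that no redesign of their score estimator can have a smaller exponent than the proximal approach of He et al. (2025). The hard potentials differ from a positive definite quadratic by a function with bounded gradient, so they are also dissipative, with constants polynomial in $M$.

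**Comparison with previous lower bounds.** The exponential bound of He and Zhang (2025) assumes smoothness only at time zero. The Gaussian instances of Chewi et al. (2023) satisfy [A1] after scaling, but a Gaussian can be learned with $d+1=O(M)$ queries. Zhou and Suzuki (2026) rule out acceleration under a log-Sobolev inequality (LSI), without requiring [A1]. Xun and Price (2026) study a different oracle, which supplies smoothed scores. None of these results gives an exponent that grows with $L$ under [A1].

### 4.2 Proof Sketch

**Marginals of the latent model.** Integrating out stage $i$ against a standard Gaussian turns $e^{W_i}$ into $e^{W_{i-1}}$, up to a small relative error (Lemma C.4). The Hessian of $W_i$ is at most $1/2$ on its last stage, $K$ on the rest of that level, and $nK$ on earlier levels (Lemma C.3). It matters that the last bound is nearly linear in $n$.

**Information in the queries.** A query *opens* a cell if the cell is active and $\chi_{\mathrm{key}(\nu_a)}(w)>0$. Up to a negligible term, the expected number of opened cells falls by a factor $n$ from each level to the preceding one (Lemma D.1). A true sample, however, opens a level-one cell with probability tending to one (Lemma E.5).

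**Lipschitz scores.** At noise $s$, the factor $\cos x_0$ makes all stages with $s_i<s$ invisible, uniformly in $y$. A Lindeberg argument reduces the other stages to Gaussian observations (Lemma E.2). A scalar inequality bounds the resulting Hessian strictly below $L/s$ (Lemma E.3), and this slack absorbs all approximation errors (Lemma E.4).

## 5 Conclusion

For fixed integer $L$ and fixed accuracy, sampling under the assumptions of RS-DMC has query complexity $M^{L+1+o(1)}$. The result is asymptotic in $M$, and we have not optimized the size at which it begins to hold. The exact exponent for non-integer $L$ and the sharp dependence on $\epsilon$ are not settled here.

## A Notations

In the lower bound, $L$ and $h$ are fixed and $m\to\infty$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $L$ and $h$. Exponents are treated more strictly:

- $\mathrm{poly}(m)$ is a quantity of absolute value at most $m^C$ for large $m$, with $C$ absolute.
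- $\mathrm{poly}(n)$ is a quantity of absolute value at most $n^C$ for large $m$, with $C$ depending on $L$ but **not on $h$**.

The latent dimension is $\mathrm{poly}(n)$. A function is *tame* if it and its partial derivatives up to order three are uniformly $\mathrm{poly}(n)$.

For a coordinate $\iota$ in a stage at most $i$, define
$$K_\iota=\begin{cases}1/2,&\iota\text{ is in stage }i,\\ K,&\iota\text{ is in an earlier stage of the same level},\\ nK,&\iota\text{ is in an earlier level}.\end{cases}$$
The index $i$ will be clear from context.

We use two elementary facts throughout. First, at most one cell of a block is active. Indeed, at most one $\chi_{\mathbf e}(u)$ is positive, and $\phi_a>0$ forces $\rho_a>0$ and $\rho_{a'}<0$ for every other cell of the same process. Second, $\chi_{\mathbf e}$, $\phi_a$, $\Phi_a$ and their compositions with $\chi^*$ vanish to infinite order wherever they vanish.

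## B Proof of Theorems 4.1 and 4.2

**Proof of Theorem 4.1.** Draw the random instance of Section 3. Call it *good* if the conclusions of Lemmas C.3 and C.4 hold, which happens with probability $1-o(1)$. By Lemmas E.4 and E.5, there is $C=C(L)$ such that every good instance satisfies [A1], has dimension at most $n^C$, and has second moment at most $n^{h/\ell+C}$.

Choose $h$ so large that
$$C\le\delta h/\ell,\qquad(\ell-\delta)(h/\ell+C+1)\le h-5.$$
Given $M$, take the largest $m$ with $2n^{h/\ell+C}\le M$. For large $M$, we then have $M\le n^{h/\ell+C+1}$. Hence $n^C\le M^\delta\le d$ and $M^{\ell-\delta}+1\le n^{h-4}$. Append independent standard Gaussian coordinates to reach dimension $d$. This preserves [A1], and [A2] holds because $d\le M/2$.

By (4), a query to $f_*$ can be answered with at most one query to $W$. Let $\mathcal E$ be the set of $x$ such that $(0,S(x)/V)$ opens a level-one cell. Treat the output of the algorithm as one further query. By Lemma D.1, the output lies in $\mathcal E$ with probability $o(1)$, averaged over instances. The same therefore holds for some good instance. For that instance, Lemma E.5 gives $p_*(\mathcal E)=1-o(1)$, so the TV error is $1-o(1)$. ∎

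**Proof of Theorem 4.2.** We follow the late initialization argument of He et al. (2025). Let $s=M/\epsilon^2$. Convexity of KL gives $\mathrm{KL}(p^s\|\mathcal N(0,s\mathbf I))\le M/(2s)$. Thus drawing $y\sim\mathcal N(0,s\mathbf I)$ and then $x\sim q_s(\cdot|y)$ has TV error at most $\epsilon/2$.

By (1) and [A1], every posterior at noise $1/t$ has covariance at most $\big(\frac1t+\frac L{t(1+t)}\big)\mathbf I$. It is $L$-strongly log-concave when $t\ge2L$. Lemma F.3 therefore shows that $q_s(\cdot|y)$ satisfies an LSI with constant $\alpha$, where
$$\frac1\alpha\le\frac1L\exp\int_{1/s}^{1/s+2L}\Big(\frac1t+\frac L{t(1+t)}\Big)dt\le\frac{(1+2Ls)(1+s)^L}L\le2(1+s)^{L+1}.$$

Integration by parts gives $\mathbb E\nabla f_*=0$, $\mathbb E|\nabla f_*|^2\le Ld$ and $\mathbb E\langle x,\nabla f_*\rangle=d$. These imply $|\nabla f_*(0)|\le L\sqrt M$ and $d\le LM$.

Except with probability $\epsilon/4$, we have $|y|^2\le4sd/\epsilon$; otherwise output zero. On this event, the posterior potential is $(L+1)$-smooth and its squared gradient at zero is $O_L(M)$. Apply Lemma F.4 with accuracy $\epsilon/4$ and $\nu=\delta/(L+1)$. ∎

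## C Lemmas for the Latent Model

**Lemma C.1 (Tilts).** *The function $e^{E(\alpha,\cdot)}$ is a probability density with respect to $\mathcal N(0,\mathbf I)$, and $\nabla_x^2E\preceq\mathbf I/10$. If $\alpha=\beta m\mathbf e$ with $\beta\in[1/4,1]$, then under this density $\chi_{\mathbf e}=1$ except with probability $O(me^{-m/4})$. Under $\mathcal N(0,\mathbf I)$, some $\chi_{\mathbf e}$ equals one with probability at least $1/4$.*

*Proof.* The first claims follow from the definition and $|\kappa''|\le1/(10m)$. Since $\kappa\ge2$ on $[3,4]$, the tilted probability of $\mathbf e_k\kappa(x_k)\le1$ is at most $e^{\beta m}/(e^{2\beta m}\,\mathbb P(3\le Z\le4))$. Sum over $k$. Finally, $\mathbb P(|\kappa(Z)|<1/m)\le1/m$ for large $m$, and $(1-1/m)^m\ge1/4$. ∎

**Lemma C.2 (Biases).** *The function $\pi$ does not depend on $\omega$ or on the block, and $\pi(1)=\Omega(1)$. Uniformly,*
$$|G_{j,l}-1|=O(m^3/n_{j+1}),\qquad|\varphi*G_{j,l}-e^{H_{j,l}/n_{j+1}}|=O(n^{-5}/n_{j+1}).$$
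*Consequently $|\mu_{j+1}|=O(1/m)$, and deleting one factor from (2) changes $\mu_{j+1}$ by $O(m^7/n_{j+1})$.*

*Proof.* For fixed $\omega$, a change of variables shows that the pairs $(\rho_a(\omega),c_a)$ form a Poisson process with intensity
$$e^{-\rho}d\rho\cdot\varphi(\omega-c)\,dc.\tag{5}$$
So the law of the numbers $\rho_a(\omega)$ is universal, and the centers are independent marks. With constant probability, one $\rho_a$ exceeds $1$ and all others are below $-1$, in which case $\phi_a=1$. Together with Lemma C.1, this proves the claims about $\pi$.

An order-$k$ partial derivative of $\chi_\nu$ is $O(m^k)$. For $k\ge1$, the $k$-th derivative of $\alpha\mapsto\log\mathbb Ee^{\alpha\kappa(Z)}$ is a cumulant of a variable bounded by $10m$, so it is also $O(m^k)$. By the chain rule, for each fixed $k\ge0$, the order-$k$ partials of $H_{j,l}$ are $O(m^{3k+3})$. Writing $G=e^{H_{j,l}/n_{j+1}}$, we obtain
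$$|(\sigma^2\Delta)^k(G-1)|=O\big(m^{-8k}\,m^k\,m^{6k+3}/n_{j+1}\big)=O(m^{3-k}/n_{j+1}).$$
This gives the first estimate. For the second, integrate the identity
$$\frac d{dt}\,e^{t\Delta/2}\sum_{k<p}\frac{(-t\Delta/2)^k}{k!}G=e^{t\Delta/2}\,\frac\Delta2\,\frac{(-t\Delta/2)^{p-1}}{(p-1)!}G$$
over $[0,\sigma^2]$, and use $m^{3-p}=n^{-5}$. The consequences follow from $n_j/n_{j+1}=m^{-8}$. ∎

**Lemma C.3 (Curvature).** *For a suitable $C_1$, with probability $1-o(1)$, every $W_i$ is tame in $(\theta,z)$ and satisfies $\nabla_z^2W_i\preceq\mathrm{diag}(K_\iota)$ everywhere.*

*Proof.* For a direction $\zeta$, define
$$\Xi_{l,\mathbf e}(\omega,\zeta)=\sum_{a\in\Pi_{j,l,\mathbf e}:\ \rho_a(\omega)>-1}\big(|\zeta|^2+\langle\zeta,\nabla\rho_a(\omega)\rangle^2\big).$$
We first show that, with probability $1-o(1)$,
$$\sum_{l\le n_j}\Xi_{l,\mathbf e_l}(\omega,\zeta)\le\mathrm{poly}(m)\,n_j|\zeta|^2\quad\text{for all }j\geq2,\ \omega,\ \zeta,\ (\mathbf e_l)_l.\tag{6}$$

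On one circle, the first three derivatives of $\log\varphi$ are bounded by some $\beta=\mathrm{poly}(m)$ with $\beta\geq1$. Fix $\omega$, a unit vector $\zeta$ and $(\mathbf e_l)_l$, and lower the threshold $-1$ to $-2$. By (5), the sum in (6) then has a Poisson number of independent terms, with mean $e^2n_j$.

In each term, the coordinates of $\nabla\rho_a$ are independent, symmetric and bounded by $\beta$. Hence $\langle\zeta,\nabla\rho_a\rangle$ is $\beta$-sub-Gaussian, and
$$\mathbb E\exp\frac{1+\langle\zeta,\nabla\rho_a\rangle^2}{4\beta^2}\le e^{1/4}\sqrt2<2.$$
The sum therefore exceeds $4\beta^2m^2n_j$ with probability at most $e^{-(m^2-e^2)n_j}$.

Take a union bound over $(\mathbf e_l)_l$, a $1/4$-net of unit directions, and a $1/\mathrm{poly}(n)$-net of the torus. There are $e^{O(mn_j\log m)}$ choices. Choose the last net so that moving to the nearest net point changes each $\rho_a$ and $\nabla\rho_a$ by at most one. This proves (6).

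In particular, only $\mathrm{poly}(n)$ cells of any process contribute at any point. Tameness follows from the chain rule.

Next, suppose $\phi_a(\omega)>0$, and write $\Sigma=\sum_{a'}\chi(\rho_{a'}+1)<2$. Since $\chi\ge0$ and $\chi''$ is bounded, $\chi'^2=O(\chi)$. Cauchy–Schwarz gives $(\partial_\zeta\Sigma)^2=O(\Xi_{l,\mathbf e})$. Each $\nabla^2\rho_{a'}$ is diagonal with entries bounded by $\beta$, so $|\partial_\zeta^2\Sigma|\le\mathrm{poly}(m)\,\Xi_{l,\mathbf e}$. Consequently
$$(\partial_\zeta\phi_a)^2+|\partial^2_\zeta\phi_a|\le\mathrm{poly}(m)\,\Xi_{l,\mathbf e}.\tag{7}$$

Near a point where $a$ is active, the contribution of its block to $W_i$ is a function of $(\phi_a,u,v,w)$ with first and second derivatives $\mathrm{poly}(m)$. If no cell is active, only the $H$ term can have nonzero derivatives.

In the stage-$i$ variable of a block, the Hessian is at most $1/10+O(1/m)$. Indeed, at most one tilt $E$ involves that variable, and the coin term contributes $O(m^{-4}\cdot m^3)$. Young's inequality absorbs the mixed terms, raising this bound to at most $1/2$ at a cost of $\mathrm{poly}(m)$ in the other arguments.

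Summing over the blocks of level $j$, (6) and (7) bound their total contribution on level $j-1$ by $\mathrm{poly}(m)n_j$. Since $n_j\le nm^{8h}$, a sufficiently large absolute $C_1$ gives the claim. ∎

**Lemma C.4 (Marginals).** *With probability $1-o(1)$, uniformly in $i$, $\theta$ and $z_1,\dots,z_{i-1}$,*
$$\log\mathbb E_{z_i\sim\mathcal N(0,\mathbf I)}\,e^{W_i}=W_{i-1}+O(n^{-2}).$$

*Proof.* Each integral factors over the blocks of the relevant level $j$.

*The variable $w$.* If $\chi^*(\Phi_a)\chi^*(\chi_{\nu_a}(v))>0$, then $b_j\chi_{\nu_a}(v)\ge1/4$. Lemma C.1 therefore gives $\mathbb E_we^{H+B^{(3)}}=e^{B^{(2)}}+O(me^{-m/4})$.

*The variable $v$.* If $\chi^*(\Phi_a)>0$, then $\Phi_a\ge1/2$. The same lemma gives $\mathbb E_ve^{A+B^{(2)}}=e^{B^{(1)}}+O(me^{-m/4})$.

*The variable $u$.* For $j=1$, we have $W_1=W_0=0$. For $j\ge2$,
$$\mathbb E_ue^{B^{(1)}}=1+m^{-4}2^{-m}\sum_{\mathbf e}Y_{\mathbf e},\qquad Y_{\mathbf e}=2^m\,\mathbb E_u\sum_{a\in\Pi_{j,l,\mathbf e}}\xi_a\chi^*(\Phi_a)\in[-1,1].$$
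Given the keys, the $Y_{\mathbf e}$ are independent. By (5), their mean is $\pi(b_j)(\varphi*\mu_j)(\omega_{j-1})$. Hoeffding's inequality bounds the probability that their average deviates by $n^{-5}$ by $2\exp(-2^{m-1}n^{-10})$.

This permits a union bound over all blocks and over a $1/\mathrm{poly}(n)$-net of the values $(\theta,\omega_{j-1})$, which has size $e^{\mathrm{poly}(n)}$. On the event (6), the average and its mean are $\mathrm{poly}(n)$-Lipschitz, so the estimate extends to all points. By Lemma C.2,
$$\mathbb E_ue^{B^{(1)}}=1+\frac{\pi(b_j)}{\pi(1)}\big(e^{\bar H}-1\big)+O(n^{-5}),\qquad\bar H=\frac1{n_j}\sum_lH_{j-1,l}=o(1).$$
Either $b_j=1$, or else $b_{j-1}=0$ and $\bar H=0$. In both cases the right side is $e^{\bar H}+O(n^{-5})$. Multiplying over the $n_j\le n^2$ blocks proves the claim. ∎

## D Lemma for Bounding the Information in Queries

**Lemma D.1.** *An algorithm making $Q\le n^{h-4}$ value-and-gradient queries to the random function $W$ opens a level-one cell with probability $o(1)$.*

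*Proof.* Fix the random seed of the algorithm. Reveal all Poisson processes and all level-$h$ key functions in advance. For each query, reveal the name of every active cell, whether that cell is opened, and its coin if it is opened.

These answers determine $W$ and its gradient at the query. The terms $A_{j,l}$ require only the names. An unopened cell contributes zero to $B^{(3)}_{j,l}$ and its derivatives. For an opened cell, the key is the sign pattern of $\kappa(w)$. It therefore suffices to consider this stronger oracle.

Stop the experiment as soon as two revealed cells of one block have the same name, before answering the rest of that query. A new name is uniform and independent of the past, so stopping has probability at most $n^2Q^22^{-m}=o(1)$. Let $X_{j,l}$ count the distinct cells of block $(j,l)$ opened before stopping, and put $X_j=\sum_lX_{j,l}$.

Fix $j<h$ and $l$. Let $\mathbb P$ be the true experiment. Let $\mathbb P'$ be the experiment with the factor $G_{j,l}$ deleted from (2). Compare their joint laws of cells, names, keys and transcript. Given the first three, the transcript reveals independent coins sequentially. Only coins of level $j+1$ have different laws. Their means are $o(1)$ and differ by $O(m^7/n_{j+1})$. The chain rule gives
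$$\mathrm{KL}(\mathbb P\|\mathbb P')\le O(m^{14}/n_{j+1}^2)\,\mathbb EX_{j+1}.$$

Under $\mathbb P'$, the function $\mathrm{key}_{j,l}$ is independent of all other parts of the instance. Each query makes at most one equality test on it. Revealed cells have distinct names, so the key of an unopened cell is conditionally uniform on at least $2^m-Q$ values. Hence
$$\mathbb E'e^{X_{j,l}}\le\Big(1+\frac2{2^m-Q}\Big)^Q.$$
Apply Lemma F.2 and sum over $l$. Since $m^{14}n_j/n_{j+1}^2=m^{-2}/n_j$, for large $m$ we obtain
$$\mathbb EX_j\le\frac1n\,\mathbb EX_{j+1}+2^{-m/2}.$$
Finally, $X_h\le n^2Q$. Thus $\mathbb EX_1\le n^{3-h}Q+o(1)=o(1)$. ∎

## E Lemmas for Bounding the Scores

Fix a good instance. We write $\varepsilon_N$ for any error of size $\mathrm{poly}(n)N^{-1/8}$, where the polynomial does not depend on $N$ or $\tau_{3h}$. Choose $N=\mathrm{poly}(n)$ so that all such errors below are at most $n^{-2}$.

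For $s>0$, let $\gamma^s=\gamma*\mathcal N(0,s\mathbf I)$. Let $\mathbb E_y$ denote expectation under the posterior of $x\sim\gamma$ given $x+\sqrt sZ=y$. Then
$$p^s(y)\propto\gamma^s(y)\,\mathbb E_y\,e^{F(|T|^2,S)}.\tag{8}$$
For a stage with parameters $\tau,\lambda$, put
$$r=\frac\tau{\tau+s},\qquad t=\frac{\lambda ss_1}{s+s_1}\le\frac{r_0}{10r}.$$
Under this posterior, the normalized coordinates are independent Gaussians. Their variance is $1-r$ for narrow coordinates and $t$ for wide ones. Their means $\bar x$ are linear in $y/\sqrt s$. The squared coefficients are $r(1-r)$ for narrow coordinates and at most $t$ for wide ones.

Let $P$ be convolution with this Gaussian noise on one copy. Write $\bar S=\mathbb E_yS$ and $\bar T=\mathbb E_yT$, and let $J_\iota=J(r,t)$ for the stage of $\iota$.

**Lemma E.1 (Typical averages).** *If $|\bar T|^2\le h+2$, then for every $\iota$ the following hold up to $\varepsilon_N$, with all functions evaluated at $\bar x$:*
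$$\mathrm{avg}_\iota\,[P(g^2)-(Pg)^2]=V-J,\qquad\mathrm{avg}_\iota\sum_{k=1}^\ell(\partial_kPg)^2=\partial_rJ,\qquad\mathrm{avg}_\iota\,(\partial_0Pg)^2=J.$$

*Proof.* We have
$$Pg(\bar x)=\sqrt{2c_0}\,e^{-t/2}\cos\bar x_0\prod_{k=1}^\ell\big(1+\sqrt{e^r/r_0}\,\sin\bar x_k\big).$$
Suppose first that the average is replaced by expectation over independent $\bar x_0$, uniform on $[0,2\pi]$, and $\bar x_k\sim\mathcal N(0,r)$. All three identities are then exact, because $e^r\mathbb E\sin^2\bar x_k=\sinh r$ and $e^r\mathbb E\cos^2\bar x_k=\cosh r$.

The three functions are trigonometric polynomials with frequencies in $\mathcal K$. Their coefficients are $\mathrm{poly}(n)$, with an additional factor at most $e^{-t}$ when $k_0=\pm2$. Let $a_k=\mathrm{avg}_\iota\,e^{\mathrm ik\cdot\bar x}$. For $k_0=0$, the hypothesis gives $a_k=e^{-r|k|^2/2}+O(N^{-1/4})$. For $k_0=\pm2$, it gives $e^{-2t}|a_k|=O(N^{-1/4})$. Since $|a_k|\le1$, the latter implies $e^{-t}|a_k|=O(N^{-1/8})$. Comparing coefficients proves the claim. ∎

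Let $i=i(s)$ be the number of stages $i'$ with $s\le s_{i'}$. Let $D'$ be the number of latent coordinates in later stages. For $\mu$ indexed by the coordinates of the first $i$ stages, define
$$\Psi(T,\mu)=D'\log\mathbb Ee^{b_{h+1}(|T|^2)\Gamma(\sqrt VZ)}+\log\mathbb E\exp F_i\Big(|T|^2,\big(\mu_\iota+\sqrt{V-J_\iota}\,Z_\iota\big)_\iota\Big),$$
$$U_s(y)=\log\gamma^s(y)+\Psi(\bar T,\bar S_{\le i}).$$
The function $\Psi$ is tame and vanishes for $|T|^2\ge h+2$.

**Lemma E.2 (Gaussian approximation).** *Uniformly in $s>0$ and $y$, we have $\log p^s(y)=\mathrm{const}+U_s(y)+O(n^{-2})$.*

*Proof.* Put $\mathcal G(T,\psi)=e^{F(|T|^2,\psi)}$. Its partials up to order three are bounded by $\mathrm{poly}(n)\,\mathcal G$, and its logarithm is $\mathrm{poly}(n)$-Lipschitz.

*Replacing the summands.* The vector $(T-\bar T,S-\bar S)$ is a sum of $\mathrm{poly}(n)N$ independent centered terms $\Delta=(\Delta_T,\Delta_S)$. They satisfy $|\Delta_T|=O(N^{-3/4})$ and $|\Delta_S|\le\mathrm{poly}(n)N^{-1/2}$. For a term belonging to $\iota$, Taylor's formula gives, at every base point,
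$$\frac{\mathbb E\,\mathcal G(\cdot+\Delta)}{\mathcal G}=1+\frac{\mathrm{Var}(\Delta_S)}2\,\frac{\partial^2_{\psi_\iota}\mathcal G}{\mathcal G}+\mathrm{poly}(n)N^{-5/4}.$$
The same expansion holds if $\Delta_T$ is replaced by zero and $\Delta_S$ by a centered Gaussian of equal variance. Replacing the terms one at a time therefore changes $\log\mathbb E_y\mathcal G$ by at most $\mathrm{poly}(n)N^{-1/4}$ in total. Now $T=\bar T$, and the $S_\iota$ are independent Gaussians with their original means and variances.

If $\theta=|\bar T|^2>h+2$, the resulting expectation is one, and we are done. Assume $\theta\le h+2$.

*Adjusting the Gaussians.* The logarithm of the expectation is $\mathrm{poly}(n)$-Lipschitz in each mean. By the heat equation, the same holds for each variance. Lemma E.1 thus lets us replace the variances by $V-J_\iota$.

In a stage later than $i$, we have $t\ge K/20$. There $\bar S_\iota$ and $J_\iota$ are smaller than every negative power of $n$, uniformly in $y$. We may replace those variables by $\mathcal N(0,V)$.

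*Integrating the later stages.* If $\theta\ge h+1$, then $W=W_i=0$, and integration gives $\Psi$ exactly. Otherwise $b_{h+1}=1$. With $\psi=Vz$,
$$e^{\Gamma(\psi)}\,\mathcal N(0,V)(d\psi)\le\sqrt V\,\mathcal N(0,1)(dz),$$
with equality on $|z|\le\Lambda$. Since $|W|\le\Lambda$, treating this as an equality everywhere has relative error at most $\mathrm{poly}(n)e^{2\Lambda-\Lambda^2/2}$. Repeated use of Lemma C.4 now replaces $W$ by $W_i$. The remaining factor $V^{D'/2}$ agrees with the first term of $\Psi$ up to a negligible error. ∎

**Lemma E.3 (The Hessian budget).** *Let $\eta=r_0/24$. For every coordinate $\iota$ in the first $i(s)$ stages, $J+1-K_\iota\ge1/2$ and*
$$\mathcal R:=\frac{r(1-r)\,\partial_rJ}{L+1-r}+\frac{tJ}L\le(1-\eta)(J+1-K_\iota).$$

*Proof.* Put $R=1+\sinh r/r_0$, so that $J=c_0e^{-t}R^\ell$. Using $\ell\ge2$, $r\le1$ and $r\coth r\le1+r^2/3$, we get
$$\frac{r(1-r)\,\partial_rJ}{(\ell-r)J}=\frac{1-r}{1-r/\ell}\,(r\coth r)\Big(1-\frac1R\Big)\le\Big(1-\frac r6\Big)\Big(1-\frac1R\Big)\le1-\frac r{12}-\frac1{2R}.$$
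The choice of scales gives $r\ge1/2$ in earlier levels. In an earlier stage of the current level, it gives $s\le\tau/(2K^2r_0)$. Since $r_0\le K^{-9}$, this implies $r\ge K^2r_0$.

If $r<r_0$, then $\iota$ must be in stage $i$, so $K_\iota=1/2$. Also $R\le3$, and hence $\mathcal R\le(1+t)J\le c_03^\ell=1/4$. The claim follows.

If $r\ge r_0$, then $R\le2.2\,r/r_0$ and $t\le1/(4R)$. Therefore
$$\mathcal R\le(1-\varsigma)J,\qquad\text{where }\varsigma=\frac{r+1/R}{12}\ge2\eta.$$
In an earlier stage of the current level, $\varsigma J=\Omega(R^{\ell-1})=\Omega(K^2)$. In an earlier level, $\varsigma J=\Omega(nK^2)$. In both cases $K_\iota\le\varsigma J/2$ for large $m$. Thus, including the case $K_\iota=1/2$, we have
$$J+1-K_\iota\ge\max\{1/2,\ (1-\varsigma/2)J\}.$$
Finally, $(1-\varsigma)/(1-\varsigma/2)\le1-\eta$. ∎

**Lemma E.4 (Lipschitz scores).** *For a suitable $\tau_{3h}=\mathrm{poly}(n)$, the target (4) satisfies [A1].*

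*Proof.* **Upper bound for $U_s$.** If $|\bar T|^2>h+2$, then $\nabla^2U_s\preceq0$. Assume otherwise. By Lemma C.3,
$$\nabla_\psi^2F_i\preceq\mathrm{diag}\Big(\frac{V-1+K_\iota}{V^2}\Big).$$
Since $V^2/(V-1+K_\iota)\ge V+1-K_\iota$, Lemmas F.1 and E.3 give
$$\nabla_\mu^2\Psi\preceq\mathrm{diag}\big((J_\iota+1-K_\iota)^{-1}\big).$$

Differentiate with respect to $y/\sqrt s$. The gradient of each component of $\bar T$ is $O(N^{-1/4})$, and that of each $\bar S_\iota$ is $\mathrm{poly}(n)$. Their Hessians are block diagonal over copies, so they have norm at most $\mathrm{poly}(n)N^{-1/2}$. These bounds are uniform in $t$, because every term that depends on a wide coordinate carries a factor at most $e^{-t/2}$.

Let $\mathbf g_\iota=\sqrt s\,\nabla_y\bar S_\iota$. Let $\mathbf D$ be diagonal, with entries $1-r$ on narrow coordinates and zero on wide ones. The chain rule gives
$$s\nabla^2U_s\preceq-\mathbf D+\sum_{\iota\text{ in stages }\le i}\frac{\mathbf g_\iota\mathbf g_\iota^{\top}}{J_\iota+1-K_\iota}+\varepsilon_N\mathbf I.$$

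The vectors $\mathbf g_\iota$ have disjoint supports. Put $L'=L(1-\eta/2)$. By Lemmas E.1 and E.3,
$$\mathbf g_\iota^\top(L'\mathbf I+\mathbf D)^{-1}\mathbf g_\iota\le\frac{\mathcal R}{1-\eta/2}+\varepsilon_N\le J_\iota+1-K_\iota.$$
Here we used $\eta\ge(nK^2)^{-1/2}/24\gg1/n$. Each rank-one term is therefore at most $L'\mathbf I+\mathbf D$ on its support. Hence
$$s\nabla^2U_s\preceq L''\mathbf I,\qquad L''=L-\eta/3.$$

**From $U_s$ to the true density.** Let $s'=(1+1/n)s$, so that $p^{s'}=p^s*\mathcal N(0,(s/n)\mathbf I)$. Consider the posterior for this last convolution. By Lemma E.2, its density is at most $1+O(n^{-2})$ times the posterior density obtained from $e^{U_s}$. A variance is a minimum of mean squared deviations, so the same factor compares their covariances. By Lemma F.1, the true covariance is at most
$$(1+O(n^{-2}))\,\frac s{n-L''}\,\mathbf I.$$
Formula (1) now gives
$$s'\nabla^2\log p^{s'}\preceq(L''+O(1/n))\,\mathbf I\preceq L(1-1/n)\,\mathbf I.$$
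This proves the upper bound in [A1] whenever $s'\ge n$.

**Small noise and the lower bound.** Tameness gives $\|\nabla^2f_*\|\le\mathrm{poly}(n)/\tau_{3h}$. Choose $\tau_{3h}=\mathrm{poly}(n)$ so that this is at most $1/(3n)$. For $s\le n$, Lemma F.1 gives
$$\nabla^2\log p^s\preceq\frac{\mathbf I}{3n-s}\preceq\frac{\mathbf I}{1+s}.$$
Finally, $\nabla^2f_*\preceq\mathbf I$ implies $\mathrm{Cov}(q_s(\cdot|y))\succeq\frac s{1+s}\mathbf I$. By (1), $\nabla^2\log p^s\succeq-\mathbf I/(1+s)$ for every $s$. ∎

**Lemma E.5 (Moments and target samples).** *The target has dimension $\mathrm{poly}(n)$ and second moment at most $n^{h/\ell}\mathrm{poly}(n)$. For $x\sim p_*$, the point $(0,S(x)/V)$ opens a level-one cell with probability $1-o(1)$.*

*Proof.* The dimension $d_0$ is $N(\ell+1)$ times the latent dimension. All variances of $\gamma$ are at most $s_1$, and $\mathrm{KL}(p_*\|\gamma)\le2\sup|F|=\mathrm{poly}(n)$. Lemma F.2 gives
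$$\mathbb E_{p_*}\frac{|x|^2}{4s_1}\le\mathrm{poly}(n)+\frac{d_0}2\log2.$$
The moment bound follows from (3).

At $\theta=0$, let $\Theta(z)$ be the sum of $\Phi_a\chi_{\mathrm{key}(\nu_a)}(w)$ over all level-one cells. This function is tame, lies in $[0,\Lambda]$, and is zero exactly when no level-one cell is opened.

The measure $\gamma$ itself corresponds to $\bar x=0$, $r=0$ and $t\ge K/10$ in every stage. So $\bar T$ and $\bar S$ are smaller than every negative power of $n$. Apply the proof of Lemma E.2 to both $F$ and $F-\Theta(\psi/V)$, using Lemma C.4 to integrate out the levels above one. This gives
$$\mathbb E_{p_*}e^{-\Theta(S/V)}=(1+o(1))\,\frac{\mathbb E\,e^{W_3(0,Z)-\Theta(Z)}}{\mathbb E\,e^{W_3(0,Z)}}.$$
Under the density $e^{W_3}$, the $n_1$ blocks are independent. By Lemma C.1, each contributes one to $\Theta$ with probability at least $1/5$. The ratio is therefore $e^{-\Omega(n_1)}$. The left side bounds the probability that $\Theta=0$. ∎

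## F Auxiliary Lemmas

**Lemma F.1 (Covariance bounds).** *Let $\nu\propto e^{-f}$, and let $A$ be a constant positive definite matrix. If $\nabla^2f\succeq A$, then $\mathrm{Cov}(\nu)\preceq A^{-1}$ (Brascamp and Lieb, 1976). If $\nabla^2f\preceq A$, then $\mathrm{Cov}(\nu)\succeq A^{-1}$ (Cramér–Rao). Consequently, if $\nabla^2F\preceq\mathrm{diag}(\beta_\iota)$ and $0<v_\iota<1/\beta_\iota$, then*
$$\nabla^2_\mu\log\mathbb E\,e^{F((\mu_\iota+\sqrt{v_\iota}Z_\iota)_\iota)}\preceq\mathrm{diag}\big((1/\beta_\iota-v_\iota)^{-1}\big).$$

The last statement follows by applying the first to the posterior, using (1) with a diagonal noise covariance.

**Lemma F.2 (Entropy inequality).** *For probability measures $\mathbb P,\mathbb P'$ and $X\ge0$, we have $\mathbb EX\le\mathrm{KL}(\mathbb P\|\mathbb P')+\log\mathbb E'e^X$.*

We say that $\nu$ satisfies an LSI with constant $\alpha$ if $\mathrm{Ent}_\nu(g^2)\le\frac2\alpha\mathbb E_\nu|\nabla g|^2$ for all smooth $g$.

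**Lemma F.3 (Chen and Eldan, 2022; see also Theorem 8 of He et al., 2025).** *Let $\nu_{t,v}(dx)\propto e^{\langle v,x\rangle-t|x|^2/2}\nu(dx)$. Suppose $\mathrm{Cov}(\nu_{t,v})\preceq a(t)\mathbf I$ for all $v$ and $0\le t\le t_1$, and every $\nu_{t_1,v}$ is $\alpha_1$-strongly log-concave. Then $\nu$ satisfies an LSI with constant $\alpha_1\exp(-\int_0^{t_1}a(t)\,dt)$.*

This is conservation of entropy along stochastic localization, followed by the Bakry–Émery criterion at time $t_1$.

**Lemma F.4 (Theorem 1 of Guo et al., 2026, building on OpenAI, 2026).** *Let $d\ge2$ and let $f\in C^2(\mathbb R^d)$ have a $\beta$-Lipschitz gradient. Suppose the density proportional to $e^{-f}$ satisfies an LSI with constant $\alpha$. For every $\nu>0$ and $\epsilon\in(0,1/4)$, it can be sampled to TV error $\epsilon$ with at most*
$$C_\nu\,\frac\beta\alpha\Big(d+\frac\beta\alpha+\frac1\epsilon+\frac{|\nabla f(0)|^2}\beta\Big)^{\nu}$$
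*gradient queries.*

Lemmas F.3 and F.4 are used only in the proof of Theorem 4.2.
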